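# Minimax Label Shift: When a Fooled Multi-class Discriminator Guarantees Label Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep domain adaptation trains encoders until a discriminator can no longer tell the source from the target on a latent space. The theory behind LAMDA (Le et al., 2021) asks for something else: a transformation that carries the target distribution onto the source distribution without changing labels. In this paper, we ask whether the first yields the second. We define the *minimax label shift*, the smallest label shift that one exact transformation can guarantee for all dense softmax classifiers at once. On an $m$-dimensional latent space, we prove that a dense softmax discriminator controls this quantity if and only if it has at least $m+1$ outputs. With that many outputs, an advantage of at most $\varepsilon$ gives a label shift of $O(\varepsilon^{1/m})$. The exponent is optimal, the constant does not depend on $m$, and nothing is assumed about the distributions or the weights. Finally, we determine the label shift caused by sampling. In particular, two samples of size $n$ from any planar distribution can be matched so that the largest number of pairs separated by a line has expectation $O(\sqrt{n\log n})$. This is optimal and gives a metric-free strengthening of the Ajtai–Komlós–Tusnády theorem.

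## 1. Introduction

Labels are often plentiful in one domain and missing in the domain where a classifier will be used. Deep domain adaptation (DDA) responds by encoding both domains in a common latent space and training the encoders against a discriminator (Ganin & Lempitsky, 2015). At best, this makes the two latent distributions hard to distinguish for one architecture. It does not make them equal.

Le et al. (2021) analyze DDA through a transformation $T$ from the target to the source. Each source hypothesis $h^s$ induces a target hypothesis $h^s\circ T$. Their losses differ by at most a multiple of a *data shift*, which vanishes when $T$ aligns the domains exactly, plus a *label shift* $\mathbb E\|p^t(\cdot\mid x)-p^s(\cdot\mid T(x))\|_1$. Their method, LAMDA, replaces the binary discriminator by a multi-class one, in the hope that its higher resolution improves label matching. In their object recognition networks, the classifier and the discriminator are each a single dense softmax layer.

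We study the question that connects this theory to this method: *if a multi-class discriminator cannot distinguish two latent distributions, can one be carried exactly onto the other by a transformation that no classifier notices, and how many outputs does the discriminator need for this?* The difficulty is that one transformation must serve every classifier. Moreover, weights are unbounded, so even a very short displacement can change a prediction.

We show that the answer depends on the latent dimension $m$. A discriminator with $m+1$ outputs suffices (Theorem 3). The resulting rate $\varepsilon^{1/m}$ cannot be improved with any fixed number of outputs (Theorem 4). With at most $m$ outputs, the label shift need not tend to zero at all (Theorem 5). We then find the worst-case order of the label shift between finite samples in every dimension (Theorem 8), and attain it with a one-to-one matching (Theorem 9).

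**Related work.** Measuring shift by the best discriminator in a class follows Ben-David et al. (2010). Transport against the worst cost in a family appears in Paty & Cuturi (2019) and, with costs built from classifiers, in Dhouib et al. (2020). Our distance is of this type. What we add is its sharp comparison with discriminators and its sampling rate.

Quantitative Cramér–Wold theorems (Hahn & Quinto, 1985; Bobkov & Götze, 2024; Carlier et al., 2025) recover closeness of distributions from their projections. They measure closeness through the Euclidean metric, which gives no control over classifiers with unbounded weights. The same is true of Proinov's (1988) bound on Lipschitz integrals by the $m$-th root of the box discrepancy. Theorem 3 is an analogue of that bound for all metrics generated by hyperplanes simultaneously. Zaitsev (1994) found planar distributions with close projections and distant distribution functions. This is essentially the case $m=2$ of Theorem 5, which we extend up to the exact threshold in every dimension.

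Any $2n$ points in $\mathbb R^m$ have a perfect matching in which every hyperplane separates $O(n^{1-1/m})$ pairs (Chazelle & Welzl, 1989; see Fekete et al., 2008, for fractional versions). There, any point may be paired with any other, whereas we must pair one sample with the other. For two planar samples, the optimal total Euclidean length is of order $\sqrt{n\log n}$ (Ajtai et al., 1984), and the upper bound holds for all distributions on the square (Talagrand, 1992; Bobkov & Ledoux, 2021). Length counts the pairs separated by an *average* line. We obtain the same order for the *worst* line and for every distribution on the plane. To our knowledge, this is new.

## 2. Main Theoretical Results

### 2.1. Theoretical setting

Let $P$ and $Q$ be the source and target distributions on the latent space $\mathbb R^m$. In the notation of Le et al. (2021), $P=G^1_\#\mathbb P^s$ and $Q=T^1_\#\mathbb P^t$. They are arbitrary Borel probability measures, and $\Gamma(P,Q)$ is the set of their couplings. The classifier family $\mathcal H^a$ consists of all maps $\mathcal A(z)=\operatorname{softmax}(Wz+b)$ with $C\ge2$ outputs.

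Suppose both domains are labeled by the same supervisor $\mathcal A\in\mathcal H^a$. A transformation with $T_\#Q=P$ then has no data shift, and its label shift is $\mathbb E_Q\|\mathcal A(z)-\mathcal A(T(z))\|_1$. A transformation chosen without labels should work for every $\mathcal A$. Allowing it to be randomized, we define the **minimax label shift**

$$\mathrm{LS}(P,Q)=\inf_{\gamma\in\Gamma(P,Q)}\ \sup_{\mathcal A\in\mathcal H^a}\ \mathbb E_{(z,z')\sim\gamma}\|\mathcal A(z)-\mathcal A(z')\|_1 .$$

A *halfspace* is a set $H=\{\ell>0\}$ with $\ell$ affine. It *separates* two points if it contains exactly one of them. The geometric counterpart of LS is the **crossing distance**

$$\mathrm{Cr}(P,Q)=\inf_{\gamma\in\Gamma(P,Q)}\ \sup_H\ \gamma\{(z,z'):H\text{ separates }z,z'\}.$$

Finally, let $d$ range over dense softmax discriminators with $k+1\ge2$ outputs, the last of which stands for the target domain. Their **advantage** is

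$$D_k(P,Q)=\sup_d\,\bigl|\mathbb E_P[d_{k+1}]-\mathbb E_Q[d_{k+1}]\bigr| .$$

A binary discriminator has $k=1$, and that of LAMDA has $k=C$. Throughout, $K$ denotes absolute constants, and logarithms are natural.

**Proposition 1.** *The following statements hold.*

*i) $2\,\mathrm{Cr}\le\mathrm{LS}\le C(C-1)\,\mathrm{Cr}$.*

*ii) $D_k(P,Q)=\sup_\Pi|P(\Pi)-Q(\Pi)|$, where $\Pi$ ranges over intersections of $k$ halfspaces.*

*iii) If $Q$ is atomless, the infimum defining $\mathrm{LS}$ can be restricted to deterministic maps $T$ with $T_\#Q=P$.*

*Remark 2.* The minimax label shift relates to the theory of Le et al. (2021) in two further ways.

- It measures the distance to their ideal scenario of exact alignment. Suppose the loss is $\lambda$-Lipschitz for $\|\cdot\|_1$. Completing the alignment with a near-optimal coupling changes the target loss of every classifier by at most $\lambda\,\mathrm{LS}$, up to an arbitrarily small error. This holds for any target supervisor.
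- Their cost $\tilde c(z,z')=\sup_{\mathcal A}\|\mathcal A(z)-\mathcal A(z')\|_1$ takes the supremum inside the expectation, so $\mathrm{LS}\le W_{\tilde c,1}$. For our family, $\tilde c=2\cdot\mathbf 1_{z\ne z'}$. Hence $W_{\tilde c,1}=2$ between any two disjoint samples, even from the same distribution.

All proofs are in the supplementary material.

### 2.2. Gap between approximate and exact alignment

Our first main result says that $m+1$ outputs are enough.

**Theorem 3.** *For all distributions $P,Q$ on $\mathbb R^m$,*

$$\mathrm{Cr}(P,Q)\le 10e\,D_m(P,Q)^{1/m}.$$

*Consequently, $\mathrm{LS}(P,Q)\le10e\,C(C-1)\,D_k(P,Q)^{1/m}$ for every $k\ge m$.*

The proof approximates a dual witness by a function that is constant on the cells of a random hyperplane arrangement. This function is a combination of cones with $m$ facets, each of which the discriminator can test, and cancellation makes the coefficients small.

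Additional outputs do not improve the exponent.

**Theorem 4.** *For all $m,k\ge1$ and every even $r\ge2$, there are finitely supported $P,Q$ on $\mathbb R^m$ with*

$$\mathrm{Cr}(P,Q)\ge\frac1{mr}\qquad\text{and}\qquad D_k(P,Q)\le2\Bigl(\frac{2mk+1}{r}\Bigr)^m .$$

### 2.3. Label shift hidden from narrow discriminators

A softmax layer with $k+1$ outputs depends on only $k$ linear forms. When $k<m$, no function of $k$ linear forms is enough.

**Theorem 5.** *Let $1\le k<m$ and $\varepsilon>0$. There are $P,Q$ with bounded densities on $[0,1]^m$ such that $\mathrm{TV}(M_\#P,M_\#Q)\le\varepsilon$ for every linear map $M:\mathbb R^m\to\mathbb R^k$, while*

$$\mathrm{Cr}(P,Q)\ge\max\Bigl\{\frac1{k+1},\ \frac12-\sqrt{\frac{k\log(2m)}{2m}}\Bigr\}.$$

Combining the three theorems with Proposition 1 answers our question.

**Corollary 6.** *Fix $m,k\ge1$ and $C\ge2$, and let $\omega(\varepsilon)=\sup\{\mathrm{LS}(P,Q):D_k(P,Q)\le\varepsilon\}$. If $k\ge m$, then $\omega(\varepsilon)=\Theta(\varepsilon^{1/m})$ as $\varepsilon\to0$. If $k<m$, then $\omega(\varepsilon)\ge2/(k+1)$ for every $\varepsilon>0$.*

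*Remark 7.* These results have several consequences.

- Theorem 5 covers discriminators of any depth whose first layer has fewer than $m$ units.
- The independent coupling always gives $\mathrm{Cr}\le(1+D_1^2)/2$. When $k\log m=o(m)$, a fooled discriminator thus guarantees asymptotically no more than random pairing does.
- For linear classifiers, the $\mathcal H\Delta\mathcal H$-divergence of Ben-David et al. (2010) controls LS if and only if $m\le2$. Indeed, it depends on two linear forms, and it controls $D_2$ because $2\cdot\mathbf 1_{H\cap H'}=\mathbf 1_H+\mathbf 1_{H'}-\mathbf 1_{H\triangle H'}$.
- LAMDA's object recognition networks have $m=256$ and $C\le65$, so they lie below the threshold. A bottleneck of dimension $m\le C$ would meet it. These are worst-case statements about the architecture, and we make no claim about the distributions that training produces.

### 2.4. Label shift via finite samples

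In practice, transformations are fitted to samples. Let $\hat P_n$ and $\hat P'_n$ be the empirical measures of two independent samples of size $n\ge2$ from $P$, and set

$$r_1(n)=n^{-1/2},\qquad r_2(n)=\sqrt{\frac{\log n}{n}},\qquad r_m(n)=n^{-1/m}\quad(m\ge3).$$

**Theorem 8.** *For every distribution $P$ on $\mathbb R^m$,*

$$\mathbb E\,\mathrm{Cr}(\hat P_n,P)\le\mathbb E\,\mathrm{Cr}(\hat P_n,\hat P'_n)\le K\,r_m(n).$$

*If $P$ is uniform on $[0,1]^m$, both expectations are at least $c_m r_m(n)$, with $c_m>0$.*

Thus, in contrast to $W_{\tilde c,1}$, the minimax label shift between samples tends to zero uniformly over all distributions. The planar case is the delicate one, since the entropy argument used for $m\ge3$ loses a factor $\sqrt{\log n}$ there.

## 3. Label Matching Without Labels

Proposition 1(iii) does not apply to samples, so we now construct a one-to-one transformation between them. Let $z_1,\dots,z_n$ and $z'_1,\dots,z'_n$ have empirical measures $\hat P$ and $\hat Q$. Let $\mathcal S$ be the family of distinct sets

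$$S_H=\{(i,j):H\text{ separates }z_i,z'_j\}.$$

Put $L=(m+1)\log(2n+1)$, so that $\log|\mathcal S|\le L$, and put $s=\lceil\sqrt{n/L}\rceil$. We identify a permutation $\tau$ with its graph and define

$$\Psi(\tau)=\sum_{S\in\mathcal S}e^{|\tau\cap S|/s}.$$

*Rotating* $\tau$ along $(i_1,\dots,i_l)$ means giving $i_a$ the partner $\tau(i_{a+1})$, where $i_{l+1}=i_1$. Algorithm 1 combines exponential reweighting (Chazelle & Welzl, 1989) with the cutting of long alternating cycles (Arora et al., 2002; Chekuri et al., 2011).

**Algorithm 1** Matching two latent samples.

1. Start from any permutation $\tau$.
2. Set $w_S=e^{|\tau\cap S|/s}/\Psi(\tau)$, and give each pair the cost $\kappa(i,j)=\sum_{S\ni(i,j)}w_S$.
3. Find a permutation $\nu$ of minimum total cost.
4. Cut each cycle of $\tau^{-1}\nu$, of length $l$ say, into $\lceil l/s\rceil$ arcs of at most $s$ indices.
5. If rotating $\tau$ along some arc lowers $\Psi$, do so and return to step 2. Otherwise output $\tau$.

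**Theorem 9.** *Algorithm 1 terminates, and its output satisfies*

$$\max_H\#\{i:H\text{ separates }z_i,z'_{\tau(i)}\}\le e\,n\,\mathrm{Cr}(\hat P,\hat Q)+7\sqrt{nL}+L .$$

*For $m\ge2$ and two independent samples from any one distribution, the left side has expectation at most $Kn\,r_m(n)$.*

No matching can do better than $n\,\mathrm{Cr}(\hat P,\hat Q)$, so this order is optimal by Theorem 8. The algorithm serves as an existence proof, and we make no claim about its running time.

## 4. Conclusion

Adversarial training aims at indistinguishability, while transformation-based theory needs an exact alignment that preserves labels. For dense softmax layers, we have shown that the first implies the second precisely when the discriminator has more outputs than the latent space has dimensions. We have also found the optimal rates in the advantage and in the sample size. Our study is theoretical and includes no experiments. The best dependence on the number of classes, and the corresponding threshold for deeper classifiers, remain open.

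# Supplementary Material

We first state the known results that we use, and then give the proofs in the order of the main paper.

## 1 Related Background

### 1.1 Halfspaces and Polytopes

**(B1) Counting and covering.** Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. They therefore cut at most $(n+1)^{m+1}$ subsets from $n$ points, and they are totally bounded in $L^1(\mu)$ for every finite measure $\mu$.

Dually, for any $N$ halfspaces, the set of vectors $(\mathbf 1_{H_i}(z))_{i\le N}$, $z\in\mathbb R^m$, has VC dimension at most $m$. It has at most $(N+1)^m$ elements. For $0<t\le1$, each of its subsets has a $t$-net of size at most $e(m+1)(2e/t)^m$ in normalized Hamming distance (Haussler, 1995).

**(B2) Cone decomposition** (Varchenko, 1987; Lawrence, 1991; see Beck et al., 2009). Let $\Pi$ be a simple $m$-dimensional polytope, and let $\xi$ be a linear functional that is nonconstant on every edge. At each vertex $v$, reverse the edge directions along which $\xi$ decreases. Let $\iota(\Pi,v)$ be their number, and let $O_v$ be the cone with apex $v$ spanned by the resulting $m$ directions. Then, off the facet hyperplanes,

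$$\mathbf 1_\Pi=\sum_v(-1)^{\iota(\Pi,v)}\mathbf 1_{O_v}.$$

### 1.2 Optimal Transport

**(B3) Duality.** For a bounded continuous pseudometric $c$, the value $\inf_\gamma\mathbb E_\gamma c$ equals the supremum of $\mathbb E_Pf-\mathbb E_Qf$ over functions $f$ that are 1-Lipschitz for $c$ (Villani, 2008, Theorem 5.10).

**(B4) Random matching.** If $P$ is uniform on $[0,1]^m$, the Euclidean Wasserstein distance satisfies $\mathbb E\,W_1(\hat P_n,P)\ge c_m r_m(n)$. This is classical for $m\ne2$ (see Dudley, 1969) and is due to Ajtai et al. (1984) for $m=2$.

### 1.3 Empirical Processes

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs.

**(B5) Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Suppose a class of events cuts at most $G$ subsets from any $2N$ points. With probability at least $1/2$ over $N$ independent draws, every event in the class, of probability $p$ and frequency $\hat p$, satisfies $p-\hat p\le2\sqrt{p\log(8G)/N}$. Hence $p\le2\hat p+4\log(8G)/N$.

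**(B6) Dudley's integral.** If $F\subset[0,1]^n$ has sup-norm covering numbers $\mathcal N(t)$, then for $0<\alpha\le1$,

$$\mathbb E\sup_{f\in F}\sum_i\sigma_if_i\le K\Bigl(\alpha n+\sqrt n\int_\alpha^1\sqrt{\log\mathcal N(t)}\,dt\Bigr).$$

**(B7) Bounded differences.** If each of $Y_1,\dots,Y_G$ is a function of the signs that changes by at most $2\eta$ when one sign is flipped, then

$$\mathbb E\max_aY_a\le\max_a\mathbb EY_a+\eta\sqrt{2n\log G}.$$

## 2 Theoretical Results

### 2.1 Theoretical setting

**Proof of Proposition 1.** We use the Gumbel-max representation. For affine logits $a_i$ and independent standard Gumbel variables $g_i$, the vector $\operatorname{softmax}(a(z))$ is the law of $y(z)=\arg\max_i(a_i(z)+g_i)$. Ties go to the smallest index.

i) Let $H=\{\ell>0\}$. As $t\to\infty$, the classifier with logits $(t^2\ell-t,0,-t,\dots,-t)$ converges pointwise to the first unit vector on $H$ and to the second off $H$. This gives the lower bound.

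For the upper bound, $\|\mathcal A(z)-\mathcal A(z')\|_1\le2\Pr[y(z)\ne y(z')]$. If $y(z)\ne y(z')$, then one of the $\binom C2$ halfspaces $\{a_j+g_j>a_i+g_i\}$, $i<j$, separates $z$ and $z'$. Integrate over $\gamma$, and then over the $g_i$.

ii) The set $\{y=k+1\}$ is an intersection of $k$ halfspaces, so $d_{k+1}$ is a mixture of indicators of such sets. Conversely, with logits $a_i=t-t^2\ell_i$ for $i\le k$ and $a_{k+1}=0$, the output $d_{k+1}$ converges pointwise to the indicator of $\bigcap_i\{\ell_i>0\}$.

iii) Each coordinate of a classifier is a mixture of indicators of intersections of $C-1$ halfspaces or their complements. By (B1), $\mathcal H^a$ is thus totally bounded in $L^1(P+Q)$. Given $\eta>0$, there is therefore a finite Borel partition $(E_a)$ such that every classifier is within $\eta$ of a function constant on each part.

Let $\gamma$ be a coupling. Since $Q$ is atomless, we can split each $E_b$ into pieces of $Q$-mass $\gamma(E_a\times E_b)$, and push each piece of positive mass onto the corresponding multiple of $P(\cdot\mid E_a)$. The resulting map satisfies $T_\#Q=P$, and its coupling agrees with $\gamma$ on all sets $E_a\times E_b$. The two label shifts then differ by at most $2\eta$ for every classifier. □

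Call a law $\rho$ on halfspaces $\{\langle a,z\rangle+b>0\}$ *regular* if $(a,b)$ has a density. Then

$$c_\rho(z,z')=\rho\{H:H\text{ separates }z,z'\}$$

is a continuous pseudometric bounded by 1. Let $\mathcal F$ be the set of functions $f:\mathbb R^m\to[0,1]$ that are 1-Lipschitz for $c_\rho$ for some regular $\rho$.

**Lemma 10.** $\mathrm{Cr}(P,Q)=\sup_{f\in\mathcal F}\,(\mathbb E_Pf-\mathbb E_Qf)$.

*Proof.* Write $\gamma[H]$ for the $\gamma$-probability that $H$ separates the pair. For $f\in\mathcal F$ and any coupling,

$$\mathbb E_Pf-\mathbb E_Qf\le\mathbb E_\gamma c_\rho\le\sup_H\gamma[H].$$

For the converse, note that $|\gamma[H]-\gamma[H']|\le(P+Q)(H\triangle H')$ for every coupling. Halfspaces bounded by $(P+Q)$-null hyperplanes are dense among all halfspaces in $L^1(P+Q)$. By (B1), finitely many of them, $H_1,\dots,H_r$, form an $\eta$-net.

The vectors $(\gamma[H_i])_i$ form a convex subset of $[0,1]^r$. The minimax theorem gives probability weights $w_i$ with $\sum_iw_i\gamma[H_i]\ge\mathrm{Cr}-\eta$ for all $\gamma$. Adding small Gaussian noise to the coefficients of the $H_i$ yields a regular $\rho$ with $\mathbb E_\gamma c_\rho\ge\mathrm{Cr}-2\eta$ for all $\gamma$. Now apply (B3). The functions there have oscillation at most 1, so they can be shifted into $[0,1]$. □

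### 2.2 Gap between approximate and exact alignment

Fix a linear functional $\xi$. Order points by $\xi$, breaking ties lexicographically, and let $w(\Pi)$ be the lowest point of a compact convex set $\Pi$. The next statement is an instance of the sampling lemma of Gärtner & Welzl (2001).

**Lemma 11.** *Let $\Pi_0$ be compact and convex, and let $x\in\Pi_0$. Draw $N\ge0$ independent halfspaces from a regular $\rho$. Let $\Pi$ be the intersection of $\Pi_0$ with the closed sides of their boundaries that contain $x$. Then $\mathbb E\,c_\rho(x,w(\Pi))\le m/(N+1)$.*

*Proof.* Draw one more halfspace, and let $w^*$ be the lowest point under all $N+1$ constraints. Call a constraint *essential* if removing it changes the lowest point.

The convex set of points of $\Pi_0$ strictly below $w^*$ has empty intersection with the $N+1$ constraints. By Helly's theorem, at most $m+1$ of these sets already have empty intersection. The first set must be among them, because every constraint contains $w^*$. Hence at most $m$ constraints determine $w^*$, and no other constraint is essential.

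If the last halfspace separates $x$ from $w(\Pi)$, then its constraint is almost surely essential. By exchangeability, this has probability at most $m/(N+1)$. □

**Proof of Theorem 3.** By Lemma 10, Cr is continuous in total variation, and so is $D_m$. We may therefore assume that $P$ and $Q$ are concentrated in the interior of a simplex $\Sigma$. Choose $\xi$ nonconstant on the edges of $\Sigma$. Put $\varepsilon=D_m(P,Q)$, and fix $f\in\mathcal F$ together with its law $\rho$.

*Step 1: approximation.* Let $n\ge1$, and draw $N=n-1$ independent halfspaces from $\rho$. Almost surely, the following hold:

- The sampled hyperplanes are $(P+Q)$-null.
- Together with the $m+1$ facet hyperplanes of $\Sigma$, they are in general position.
- The functional $\xi$ is nonconstant on every line cut out by $m-1$ of these hyperplanes.

The sampled hyperplanes thus divide $\Sigma$ into simple polytopes, which we call cells. Let $\hat f=\sum_\Pi f(w(\Pi))\mathbf 1_\Pi$, summed over cells. Lemma 11 gives $\mathbb E|f(z)-\hat f(z)|\le m/n$ for every $z\in\Sigma$.

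*Step 2: expansion in cones.* Apply (B2) to each cell. The cone $O_v$ is spanned by the upward directions of the $m$ lines through $v$, so it is the same for all cells with vertex $v$. Hence, $(P+Q)$-almost everywhere,

$$\hat f=\sum_va_v\mathbf 1_{O_v},\qquad a_v=\sum_{\Pi\ni v}(-1)^{\iota(\Pi,v)}f(w(\Pi)).$$

Each $O_v$ is an intersection of $m$ halfspaces up to a null set, so $|P(O_v)-Q(O_v)|\le\varepsilon$. If $v$ is a vertex of $\Sigma$, then $\mathbf 1_{O_v}$ is constant on the interior of $\Sigma$, and this difference is zero. Writing $\sum'$ for the sum over the other vertices, we obtain

$$\mathbb E_Pf-\mathbb E_Qf\le\frac{2m}{n}+\varepsilon\,\mathbb E\sum\nolimits'|a_v|. \tag{1}$$

*Step 3: cancellation.* Suppose $v$ lies on $j\ge1$ sampled hyperplanes and $m-j$ facet hyperplanes. It is a vertex of $2^j$ cells. Crossing one of these sampled hyperplanes reverses exactly one edge direction, so it flips the sign $(-1)^{\iota(\Pi,v)}$. The signs therefore sum to zero. Subtracting $f(v)$ from each term gives

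$$|a_v|\le\sum_{\Pi\ni v}c_\rho(v,w(\Pi)).$$

Fix the indices of the $j$ sampled hyperplanes and of the $m-j$ facets, and condition on those $j$ hyperplanes. Their common point $v$ is now fixed, and it contributes only if $v\in\Sigma$. For each of the $2^j$ choices of sides, apply Lemma 11 to the remaining $N-j$ halfspaces, with $x=v$ and with $\Pi_0$ the part of $\Sigma$ on those sides. This gives

$$\mathbb E\sum\nolimits'|a_v|\le\sum_{j=1}^{\min(m,N)}\binom Nj\binom{m+1}{m-j}\frac{2^jm}{N-j+1}\le\frac mn\binom{2n+m+1}{m}. \tag{2}$$

The last step uses $\binom Nj/(N-j+1)=\binom nj/n$, the inequality $2^j\binom nj\le\binom{2n}j$, and Vandermonde's identity.

*Step 4: choice of $n$.* From (1), (2), Lemma 10 and $\binom am\le(ea/m)^m$,

$$\mathrm{Cr}(P,Q)\le\frac mn\Bigl(2+\varepsilon\bigl(2e(n/m+1)\bigr)^m\Bigr).$$

If $\varepsilon=0$, let $n\to\infty$. Otherwise put $u=\varepsilon^{-1/m}/(2e)$, so that the claim reads $\mathrm{Cr}\le5/u$. This is trivial for $u\le5$. For $u>5$, take $n=\lfloor m(u-1)\rfloor$. The bracket is then at most 3, and $n/m\ge u-2\ge3u/5$, which proves the claim.

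The bound on LS follows from Proposition 1, since $D_k$ is nondecreasing in $k$. □

**Proof of Theorem 4.** We use a stretched grid in the sense of Bukh et al. (2011):

$$Z_i=\prod_{l\le i}\{L_l,L_l^2,\dots,L_l^r\}\subset\mathbb R^i .$$

Here $Z_0$ is a single point. Color a point by $\chi=(-1)^{\text{sum of its exponents}}$. We choose $L_1,\dots,L_m$ successively so that, for every intersection $\Pi$ of $k$ halfspaces of $\mathbb R^i$,

$$\Bigl|\sum_{z\in Z_i\cap\Pi}\chi(z)\Bigr|\le(2mk+1)^i . \tag{3}$$

This is trivial for $i=0$.

Suppose $Z_{i-1}$ has been chosen. As it is finite, there is $\Lambda\ge1$ that bounds the $\ell_1$ norm of the coefficients whenever one of its points is an affine combination of affinely independent points of $Z_{i-1}$. Take $L_i>\Lambda$.

Let $\ell$ be affine on $\mathbb R^{i-1}$. List $Z_{i-1}$ in increasing order of $|\ell|$, and mark each point that is outside the affine hull of its predecessors. At most $i$ points are marked. If $b$ is the last marked point up to and including $z$, then $|\ell(b)|\le|\ell(z)|\le\Lambda|\ell(b)|$. The values of $|\ell|$ on $Z_{i-1}$ therefore lie in at most $i$ intervals of the form $[t,\Lambda t]$.

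Now consider the halfspace $\{(z,x):\ell(z)+ax>0\}$. Suppose its slices at $x=L_i^j$ and $x=L_i^{j+1}$ differ on $Z_{i-1}$. Then $a\ne0$, and some value $|\ell(z)|$ lies in $[\,|a|L_i^j,|a|L_i^{j+1}]$. Since $L_i>\Lambda$, an interval $[t,\Lambda t]$ meets at most two of these ranges. So the slice changes at most $2i$ times as $j$ increases.

The slices of $\Pi$ thus form at most $2mk+1$ constant runs. Within a run, consecutive slices cancel, which leaves at most one. By induction, that slice contributes at most $(2mk+1)^{i-1}$ in absolute value. This proves (3).

Let $P$ and $Q$ be uniform on the two color classes of $Z_m$, each of size $r^m/2$. The bound on $D_k$ follows from (3). There are $m(r-1)$ axis-parallel halfspaces such that any two distinct grid points are separated by one of them. Under any coupling, one of these halfspaces separates the pair with probability at least $1/(mr)$. □

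### 2.3 Label shift hidden from narrow discriminators

**Proof of Theorem 5.** Call a law $\pi$ on $\{\pm1\}^m$ *$k$-wise uniform* if any $k$ coordinates are independent uniform signs. Let $P_\pi$ be the law of $z=(\sigma_ie^{U_i})_{i\le m}$, where $\sigma\sim\pi$ and, independently, the $U_i$ are independent and uniform on $[0,R]$. Its density is

$$p(z)=\pi(\operatorname{sign}z)\,R^{-m}\prod_i|z_i|^{-1}\qquad\text{when }1\le|z_i|\le e^R\text{ for all }i.$$

*Step 1: projections hardly depend on $\pi$.* We may assume that $M$ has rank $k$, since a map of lower rank factors through such a map. For a set $B$ of $k$ columns, put

$$v_B(z)=|\det M_B|\prod_{i\in B}|z_i|.$$

Let $B(z)$ be the maximizer, which is almost surely unique, and let $\psi(z)=M_{B(z)}z_{B(z)}$. Since $B(z)$ depends only on the magnitudes $|z_i|$, the law $\psi_\#P_\pi$ is the same for all $k$-wise uniform $\pi$.

Fix $0<\delta\le1/(4m^2)$ and put $\theta=m^2\delta$. Let $E$ be the event that all $U_i$ lie in $[1,R-1]$ and that $v_{B'}(z)\le\delta v_{B(z)}(z)$ for all $B'\ne B(z)$. For two distinct sets with nonzero determinants, $\log v_B-\log v_{B'}$ has density at most $1/R$. A union bound gives

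$$P_\pi(E^c)\le\frac{2m+4^m\log(1/\delta)}{R}.$$

For $z\in E$ and $B=B(z)$, define $\Phi(z)=z'$ by $z'_B=M_B^{-1}Mz$, leaving the other coordinates unchanged. By Cramer's rule, for $i\in B$,

$$\Bigl|\frac{z'_i}{z_i}-1\Bigr|\le\sum_{j\notin B}\frac{v_{(B\setminus\{i\})\cup\{j\}}(z)}{v_B(z)}\le m\delta .$$

Every product of these ratios over distinct indices thus lies in $[1-\theta,e^\theta]$. It follows that $z'$ has the same signs as $z$, lies in the support, and satisfies $p(z')\ge e^{-\theta}p(z)$. Since $\delta e^\theta<1-\theta$, we also have $B(z')=B$, and hence $\psi(z')=Mz$.

On each set $E\cap\{B(z)=B\}$, the map $\Phi$ is linear with determinant 1, and these sets have disjoint images. Therefore $e^{-\theta}\Phi_\#(P_\pi|_E)\le P_\pi$. Both $\psi_\#P_\pi$ and $M_\#P_\pi$ then dominate $e^{-\theta}M_\#(P_\pi|_E)$, so

$$\mathrm{TV}(M_\#P_\pi,\psi_\#P_\pi)\le\theta+P_\pi(E^c).$$

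Choosing $\delta$ small and then $R$ large makes this at most $\varepsilon/2$, uniformly in $M$ and $\pi$. For any two $k$-wise uniform laws $\pi,\pi'$, the pair $P=P_\pi$, $Q=P_{\pi'}$ therefore has the required projections.

*Step 2: choice of signs.* First take $\pi$ and $\pi'$ uniform on $\{\sigma_1\cdots\sigma_{k+1}=1\}$ and on its complement. One of the halfspaces $\{z_i>0\}$, $i\le k+1$, separates each coupled pair. Hence $\mathrm{Cr}\ge1/(k+1)$.

For the second bound, we use the standard polynomial construction. Let $q$ be a power of two with $m\le q<2m$. Evaluate a uniform polynomial of degree less than $k$ over $\mathbb F_q$ at $m$ distinct points, and apply a nontrivial additive character to each value. This gives a $k$-wise uniform $\pi$ supported on a subgroup of $\{\pm1\}^m$ with fewer than $(2m)^k$ elements.

Put $t=\sqrt{k\log(2m)/(2m)}$. By Hoeffding's inequality, a uniform sign vector is within Hamming distance $m(1/2-t)$ of a given vector with probability at most $(2m)^{-k}$. Some coset is therefore farther than $m(1/2-t)$ from the subgroup. Let $\pi'$ be the translate of $\pi$ to that coset. Averaging over the $m$ halfspaces $\{z_i>0\}$ gives $\mathrm{Cr}\ge1/2-t$.

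Take the better of the two pairs. An affine rescaling moves it into $[0,1]^m$ and preserves all the properties. □

### 2.4 Label shift via finite samples

For points $Z=(z_1,\dots,z_n)$, define

$$\mathcal R(Z)=\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_if(z_i).$$

An *$N$-list* $\mathbf H$ consists of $N$ halfspaces whose boundaries are in general position and avoid $Z$. Let $c_{\mathbf H}(z,z')$ be the fraction of them that separate $z$ and $z'$. Let $\mathcal L(\mathbf H)$ be the set of functions $Z\to[0,1]$ that are 2-Lipschitz for $c_{\mathbf H}$. By (B1), there are at most $(n+1)^{(m+1)N}$ distinct sets $\mathcal L(\mathbf H)$.

**Lemma 12.** *For every $f\in\mathcal F$ and $N\ge2$, there are an $N$-list $\mathbf H$ and $f_N\in\mathcal L(\mathbf H)$ such that, on $Z$,*

$$0\le f-f_N\le\delta_N:=\frac{36\,m\log N}{N}.$$

*Proof.* Sample $\mathbf H$ from the law $\rho$ of $f$. By (B1), the events $\{H:H\text{ separates }z,z'\}$ cut at most $(2N+1)^{2m}$ subsets from any $2N$ halfspaces. By (B5), some $N$-list satisfies $c_\rho\le2c_{\mathbf H}+\delta_N$ on $Z\times Z$. Take

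$$f_N(z)=\min_{y\in Z}\bigl(f(y)+2c_{\mathbf H}(y,z)\bigr). \qquad\square$$

For the plane, we need a bound on effective resistance that holds in every line arrangement. Deriving such bounds from isoperimetry is a known principle (Benjamini & Kozma, 2005), as is the use of Dirichlet energy in planar matching (Ambrosio et al., 2019).

**Lemma 13.** *Let $N\ge2$ lines in the plane be in general position. Form the graph whose vertices are their cells, with one edge for each of the $N^2$ segments and rays into which the lines cut each other. For a function $g$ on the cells, let $\Delta_e$ be its absolute difference across the edge $e$, and let $\mathcal E(g)=\sum_e\Delta_e^2$. Then*

$$(\max g-\min g)^2\le62\,(\log N)\,\mathcal E(g).$$

*Proof.* We first prove an isoperimetric inequality: *if the cells are colored with two colors and $b\ge1$ edges are bichromatic, then one color class is incident to at most $9b^2$ edges.*

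Call a line *active* if it meets the closure of a bichromatic segment or ray. At most $3b$ lines are active. All cells bordering an inactive line have the same color, because they are connected through segments and rays that meet this line. Any two inactive lines cross, so this color is the same for all of them. Call it white, choosing arbitrarily if every line is active.

Black cells are then bounded by active lines only. Their sides are therefore segments or rays of the arrangement of active lines, of which there are at most $(3b)^2$. This proves the inequality.

By continuity, we may assume that $g$ is injective. For $\min g<t<\max g$, let $E_t$ be the set of edges whose two values lie on opposite sides of $t$, and let $b(t)=|E_t|$. The graph is connected, so $b(t)\ge1$ for almost every $t$.

Let $V(t)$ be the sum, over all edges, of the fraction of the edge's interval of values that lies below $t$. Then $V$ increases from $0$ to $N^2$, and $V'=\sum_{e\in E_t}1/\Delta_e$ almost everywhere. At least $V(t)$ edges are incident to $\{g<t\}$, and at least $N^2-V(t)$ are incident to $\{g>t\}$. Hence

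$$\min(V,N^2-V)\le9b^2 .$$

By Cauchy–Schwarz, $b^2\le V'\sum_{e\in E_t}\Delta_e$. Also $\int\sum_{e\in E_t}\Delta_e\,dt=\mathcal E(g)$. A second application of Cauchy–Schwarz gives

$$(\max g-\min g)^2\le\mathcal E(g)\int\frac{V'}{b^2}\,dt\le2\,\mathcal E(g)\int_0^{N^2}\frac{dV}{\max(1,V/9)}\le(18+36\log N)\,\mathcal E(g).$$

The claim follows because $18\le26\log2$. □

**Proof of Theorem 8.** The first inequality follows from Lemma 10 and Jensen's inequality.

For the lower bound, average over the halfspaces $\{z_i>t\}$, with $i$ uniform and $t$ uniform on $[0,1]$. This shows that $\mathrm{Cr}\ge W_1/m$ for measures on the cube, and (B4) applies.

For the upper bound with $m=1$, match the samples in increasing order. The largest fraction of pairs separated by a halfspace is then the Kolmogorov distance between the samples, whose mean is at most $K/\sqrt n$.

For $m\ge2$, Lemma 10 and symmetrization give

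$$\mathbb E\,\mathrm{Cr}(\hat P_n,\hat P'_n)\le\frac2n\sup_Z\mathcal R(Z).$$

It remains to prove $\mathcal R(Z)\le Kn\,r_m(n)$.

*Case $m\ge3$.* By (B1), $(Z,c_{\mathbf H})$ has a $2^{-j}$-net of size at most $(K2^j)^m$ for each $j\ge0$. Encode $g\in\mathcal L(\mathbf H)$ by the integers $\lfloor2^jg\rfloor$ on the $j$-th net, for $j\le J$. Given the previous level, each integer has at most $K$ possible values. The code determines $g$ to within $K2^{-J}$. Thus the logarithm of the covering number of $\mathcal L(\mathbf H)$ at scale $t\le1$ is at most $(K/t)^m$.

Apply Lemma 12 with $N=\lceil(Km/t)^{3/2}\rceil$, so that $\delta_N\le t/2$, and count the sets $\mathcal L(\mathbf H)$. For an absolute constant $K_0\ge2$, the covering numbers of $\mathcal F$ on $Z$ satisfy

$$\log\mathcal N(t)\le(K_0/t)^m+Km^{5/2}t^{-3/2}\log n .$$

Put $\alpha=K_0n^{-1/m}$. If $\alpha>1$, the trivial bound $\mathcal R(Z)\le n$ suffices. Otherwise $m\le\log_2n$. Since $\int_\alpha^\infty(K_0/t)^{m/2}dt\le2\alpha\sqrt n$, (B6) gives

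$$\mathcal R(Z)\le K\alpha n+K\sqrt n\,(\log n)^{7/4}\le Kn^{1-1/m}.$$

*Case $m=2$.* First fix an $N$-list $\mathbf H$. Each $g\in\mathcal L(\mathbf H)$ extends to a 2-Lipschitz function on all cells. Adjacent cells are at distance $1/N$, so $\mathcal E(g)\le4$.

Consider the Hilbert space of functions on the cells modulo constants, with norm $\mathcal E^{1/2}$. By Lemma 13, the functional $g\mapsto g(z_i)-g(z_1)$ is represented by a vector $u_i$ with $\|u_i\|^2\le62\log N$. Hence

$$\mathbb E\sup_{g\in\mathcal L(\mathbf H)}\Bigl|\sum_i\sigma_ig(z_i)\Bigr|\le2\,\mathbb E\Bigl\|\sum_i\sigma_iu_i\Bigr\|+\mathbb E\Bigl|\sum_i\sigma_i\Bigr|\le K\sqrt{n\log N}. \tag{4}$$

We now make this uniform over lists by chaining on doubly exponential scales. Let $N_j=\lceil2^{(4/3)^j}\rceil$, and let $J$ be the first index with $N_J\ge n$. For $f\in\mathcal F$, Lemma 12 gives the decomposition

$$f=f_{N_0}+\sum_{j=1}^J(f_{N_j}-f_{N_{j-1}})+(f-f_{N_J})\qquad\text{on }Z.$$

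The last term contributes at most $n\delta_{N_J}\le K\log n$ to $\mathcal R(Z)$. The first term lies in one of at most $(n+1)^6$ sets $\mathcal L(\mathbf H)$. By (4) and (B7), it contributes at most $K\sqrt{n\log n}$.

Since $N_j\le2N_{j-1}^{4/3}$, the $j$-th difference has sup-norm at most

$$\eta_j:=\max(\delta_{N_j},\delta_{N_{j-1}})\le KN_j^{-2/3}.$$

For an $N_j$-list $\mathbf H$ and an $N_{j-1}$-list $\mathbf H'$, define

$$Y_{\mathbf H,\mathbf H'}=\sup\Bigl\{\sum_i\sigma_i(g-g')(z_i):\ g\in\mathcal L(\mathbf H),\ g'\in\mathcal L(\mathbf H'),\ \|g-g'\|_\infty\le\eta_j\Bigr\}.$$

By (4), its mean is at most $K\sqrt{n\log N_j}$. Flipping one sign changes it by at most $2\eta_j$, and there are at most $(n+1)^{6N_j}$ distinct such variables. By (B7), the $j$-th difference contributes at most

$$K\sqrt{n\log N_j}+KN_j^{-1/6}\sqrt{n\log n}.$$

The numbers $\log N_j$ grow geometrically, so $\sum_{j\le J}\sqrt{\log N_j}\le K\sqrt{\log n}$. Also $\sum_jN_j^{-1/6}\le K$. Summing over $j$ gives $\mathcal R(Z)\le K\sqrt{n\log n}$. □

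### 2.5 Label matching without labels

**Proof of Theorem 9.** The potential $\Psi$ strictly decreases on a finite set, so the algorithm terminates. Consider its last iteration. Write $\kappa(E)=\sum_Sw_S|E\cap S|$ for the cost of a set $E$ of pairs. Each pair costs at most 1.

An optimal coupling of $\hat P$ and $\hat Q$ gives a doubly stochastic matrix with mass at most $n\,\mathrm{Cr}(\hat P,\hat Q)$ on every $S\in\mathcal S$. By Birkhoff's theorem, this matrix is an average of permutations. Hence $\kappa(\nu)\le n\,\mathrm{Cr}(\hat P,\hat Q)$.

Rotating along an arc removes a set $E^-$ of pairs and adds a set $E^+$, each of size at most $s$. For $x,y\in[0,1]$,

$$e^{x-y}-1=e^{-y}(e^x-1)+(e^{-y}-1)\le(e-1)x-(1-e^{-1})y .$$

Since no rotation lowers $\Psi$,

$$0\le\sum_Sw_S\Bigl(e^{(|E^+\cap S|-|E^-\cap S|)/s}-1\Bigr)\le\frac{(e-1)\kappa(E^+)-(1-e^{-1})\kappa(E^-)}{s}.$$

Thus $\kappa(E^-)\le e\,\kappa(E^+)$ for every arc.

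The sets $E^-$ partition $\tau$. The sets $E^+$ are disjoint and consist of pairs of $\nu$, except for one closing pair in each arc of a cycle longer than $s$. There are at most $2n/s$ such arcs. Summing over arcs gives

$$\kappa(\tau)\le e\bigl(\kappa(\nu)+2n/s\bigr).$$

On the other hand, the definition of the weights gives

$$\kappa(\tau)=s\log\Psi(\tau)+s\sum_Sw_S\log w_S\ge\max_S|\tau\cap S|-sL .$$

With $s=\lceil\sqrt{n/L}\rceil$ and $2e+1<7$, these two inequalities prove the first claim.

The second claim follows from Theorem 8. For $m=2$, we have $L\le K\log n$. For $m\ge3$ and $n\ge2^m$, we have $L\le K\log^2n$, so $7\sqrt{nL}+L\le Kn^{2/3}\le Kn\,r_m(n)$. For $m\ge3$ and $n<2^m$, the trivial bound $n\le2n\,r_m(n)$ suffices. □
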